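# Truthful Unification of Non-Monotone Algorithms for Narrow Packing Integer Programs with Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

Azar and Gamzu showed how to merge algorithms for $k$ sub-instances of a packing integer program with choices into a deterministic truthful mechanism. Its approximation ratio is $\sum_i c_id_i$, where $c_i$ and $d_i$ are the approximation ratios and integrality gaps of the parts. Their theorem requires monotone algorithms, disjoint sub-instances, and that all the variables of an agent lie in one sub-instance. We obtain the following results for agents whose only private information is their value.

1. We remove all three requirements for *narrow* programs, in which each agent has at most $q$ variables and each coefficient is at most a $1/(8q)$ fraction of its capacity. With $c_i$ and $d_i$ measured at a quarter of the capacities, arbitrary deterministic algorithms yield a deterministic truthful mechanism of ratio $O(\log(2q\Delta))\sum_i c_id_i$, where $\Delta$ is the column sparsity. Under a structural condition on the linear relaxation, the extra factor does not depend on $\Delta$. For general programs under the original hypotheses, we give a ratio that is strictly below $\sum_i c_id_i$ whenever some $d_i>1$.
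2. We obtain a deterministic truthful $O(1)$-approximation for *bandwidth allocation in tree networks* with uniform capacities and arbitrary demands. This improves the ratio $O(\ln\ln m)$ of Azar and Gamzu. The result extends to uniform cycles, and to lines with arbitrary capacities when no demand exceeds the smallest capacity.

## 1 Introduction

*Algorithmic mechanism design* [16] studies optimization problems whose input is reported by self-interested agents. It seeks efficient *truthful* mechanisms, in which no agent benefits from a false report. When each agent holds one private value, truthfulness amounts to *monotonicity*: a chosen agent that raises its bid must remain chosen. Standard techniques for packing problems, such as randomized rounding and local ratio, generally lack this property. Even returning the best of several monotone solutions may destroy it.

Azar and Gamzu [2] repaired the last of these operations. Their unification framework splits an instance into parts, uses linear relaxations to select one part, and runs a monotone algorithm on it. The framework has two costs. A monotone algorithm must still be designed for every part, and the approximation ratio grows with the number of parts. In their main application, bandwidth allocation in trees, the instance is split into $O(\ln\ln m)$ demand classes, and this number becomes the ratio.

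### 1.1 Our results

We consider *packing integer programs with choices*,

$$\max\; v\cdot(Cx)\qquad\text{subject to}\qquad Ax\le b,\quad Cx\le \mathbf 1,\quad x\in\{0,1\}^n .$$

Here $A\ge 0$ and $b>0$, and the rows of $C$ are the incidence vectors of a partition $C_1,\dots,C_\ell$ of the variables. Agent $i$ owns $C_i$, and only its value $v_i$ is private. Let $q$ bound the sizes of the sets $C_i$, and let $\Delta\ge1$ bound the number of non-zero entries in a column of $A$. The program is *narrow* if $A_{ej}\le b_e/(8q)$ for all $e,j$.

**Unification without monotonicity.** Our main theorem concerns narrow programs. It takes any deterministic algorithm that is within a factor $\rho$ of the linear relaxation at capacities $b/4$, and produces a deterministic monotone $O(\rho\log(2q\Delta))$-approximation. In particular, one can take $\rho=\sum_i c_id_i$ for non-monotone algorithms on overlapping sub-instances. One can also use a single algorithm for the whole instance, in which case the number of parts plays no role. If the relaxation has a property that we call $(\beta,\kappa)$-insertability with constant parameters, the ratio is $O(q\rho)$.

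The idea is to round bids to a coarse geometric grid and to reserve capacity for a monotone *core* of agents. The non-monotone algorithm may choose only agents that are one grid step away from the core. Any bid increase that could disturb its decision then moves the bidder into the core. These results appear in Sections 3.1 and 3.2.

**A sharper ratio under the original hypotheses.** Because of the narrowness assumption, the main theorem does not subsume the theorem of [2]. In Section 3.3 we improve that theorem with no new assumption. The gain is more modest. For example, two exact sub-algorithms with integrality gaps $d$ and $1$ give a ratio arbitrarily close to $1+\sqrt d$, in place of $1+d$.

**Bandwidth allocation in tree networks.** The input is an undirected tree with $m$ unit-capacity edges and a set of requests. Request $r$ has a path $P_r$, a demand $d_r\in(0,1]$ and a private value $v_r$. We seek a most valuable subset whose total demand on every edge is at most $1$. We prove that instances with small demands are insertable with constant parameters, and derive a deterministic truthful $O(1)$-approximation for all demands. The constant is large, and we have not tried to optimize it. This result and its extensions appear in Section 4.

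**Sparse knapsack problems.** Section 5 applies the main theorem to narrow multi-dimensional knapsack with choices. The resulting ratio does not depend on the number of dimensions or agents.

### 1.2 Related work

Mu'alem and Nisan [15] studied when monotone algorithms can be combined by max and if-then-else operators. Briest, Krysta and Vöcking [8] developed monotone approximation schemes and primal-dual algorithms. Lavi and Swamy [13] convert LP-based packing algorithms without loss, but their mechanisms are randomized and truthful only in expectation.

Among deterministic reductions, that of Babaioff, Lavi and Pavlov [3] loses the logarithm of the ratio between the extreme values. The clock auction of Christodoulou, Gkatzelis and Schoepflin [11] uses a black-box solver and loses a factor logarithmic in the number of agents. Neither needs narrowness or a relaxation. Chekuri and Gamzu [10] combine *loser-independent* monotone algorithms, and thereby improve the knapsack application of [2] to a ratio of $2+\epsilon$. Lower bounds are known for reductions that learn feasibility only from an oracle [4, 9]. Our reduction reads the constraints explicitly.

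Several of our ingredients have precedents. Andelman, Azar and Sorani [1] used coarse geometric rounding of bids to obtain monotonicity in scheduling. Lemma 3.7 is a displacement inequality of the kind used by Dütting, Kesselheim and Tardos [12] to bound the price of anarchy. Algorithm 2 combines an enumeration of value scales, as in [3], with a threshold test in the spirit of [15].

Without incentives, bandwidth allocation in trees has a $5$-approximation [14], based on the local ratio technique [6]. To our knowledge, $O(\ln\ln m)$ [2] was the best deterministic truthful ratio, even on a line.

## 2 Preliminaries

All algorithms in this paper are deterministic and run in polynomial time. Inputs are rational and values are positive. We use the following notation.

- A problem $\Pi$ is a family of instances $(v,A,C,b)$ in which $v$ may be any positive vector. It is narrow if all its instances are.
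- Let $\mathcal P(b)=\{x\ge0: Ax\le b,\ Cx\le\mathbf 1\}$ and $x(C_i)=\sum_{j\in C_i}x_j$. An integral $x$ *chooses* agent $i$ if $x(C_i)=1$.
- For weights $w\ge 0$, let $w(x)=\sum_i w_i\,x(C_i)$ and $L(w,b)=\max\{w(x):x\in\mathcal P(b)\}$. Scaling a solution shows that $L(w,b/t)\ge L(w,b)/t$ for $t\ge1$. We write $L=L(v,b)$ and denote the integral optimum by $\mathrm{OPT}\le L$.
- An *attribute* is a property of columns that does not depend on $v$. It defines the sub-instance consisting of the columns that satisfy it. Attributes are *disjoint* if each column satisfies exactly one. They are *consistent* if all the columns of an agent satisfy the same one.

**Definition 2.1.** An algorithm is *monotone* if every chosen agent remains chosen when its value increases and the other values stay fixed.

**Theorem 2.2** ([15]). *A monotone algorithm, together with critical-value payments, is a truthful mechanism.*

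The result that we strengthen is the following.

**Theorem 2.3** ([2, Theorem 3.2]). *Let $a_1,\dots,a_k$ be disjoint and consistent attributes. Suppose that the sub-problem of $a_i$ has integrality gap $d_i$ and a monotone $c_i$-approximation algorithm. Then $\Pi$ has a monotone $\sum_i c_id_i$-approximation algorithm.*

## 3 A Unification Framework for Non-Monotone Algorithms

In this section, we build monotone algorithms from algorithms that have no incentive properties. Until Section 3.3, $\Pi$ is narrow. We first specify what is required of the given algorithms.

**Definition 3.1.** A *$\rho$-rounding algorithm*, for $\rho\ge1$, receives the constraints $(A,C,b)$ of an instance and weights $w\ge0$. It returns an integral point of $\mathcal P(b/4)$ of weight at least $L(w,b/4)/\rho$.

We always delete zero-weight agents from its output. Let $b^0=b/(8q)$, $\mathcal P^0=\mathcal P(b^0)$ and $L^0(w)=L(w,b^0)$. The *insertion cost* of variable $j$ is

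$$\gamma_j(w)=L^0(w)-\max\{w(x): x\in\mathcal P^0,\ x_j=1\}.$$

It is well defined by narrowness, and it is non-negative.

**Definition 3.2.** For $\beta,\kappa>0$, the problem $\Pi$ is *$(\beta,\kappa)$-insertable* if, for all its constraints and all positive $w$, some $z\in\mathcal P^0$ satisfies

$$w(z)\ge\beta L^0(w)\qquad\text{and}\qquad \sum_j z_j\gamma_j(w)\le\kappa L^0(w).$$

The point $z$ is used only in the analysis. We can now state the main theorem.

**Theorem 3.3.** *Let $\Pi$ be a narrow problem with a $\rho$-rounding algorithm.*

*(a) $\Pi$ has a monotone algorithm whose value is at least $L/(32\rho J)$, where $J=\lceil\log_2(128q\Delta)\rceil$.*

*(b) If $\Pi$ is $(\beta,\kappa)$-insertable, it has a monotone algorithm whose value is at least $\beta L/(16q\rho K)$, where $K=1+4\kappa/\beta$.*

**Corollary 3.4.** *Let $\Pi$ be narrow, and suppose that every column satisfies at least one of the attributes $a_1,\dots,a_k$. Suppose that, at capacities $b/4$ and for all non-negative weights, the sub-problem of $a_i$ has a $c_i$-approximation algorithm and integrality gap at most $d_i$. Then $\Pi$ has a deterministic truthful mechanism of ratio $O(\log(2q\Delta))\sum_i c_id_i$. The algorithms need not be monotone, and the attributes need not be disjoint or consistent.*

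**Proof.** Run all $k$ algorithms and keep the heaviest solution, of weight $\mathrm{ALG}$. Any fractional solution splits into fractional solutions of the sub-instances, so $L(w,b/4)\le\sum_i c_id_i\cdot\mathrm{ALG}$. This is therefore a rounding algorithm, and Theorems 3.3(a) and 2.2 apply. ∎

### 3.1 The core and the candidates

Fix $K>1$ and positive weights $w$. The *core* $F(w)$ consists of the agents $i$ with $x(C_i)\ge1/2$ in *every* optimal solution of $L^0(w)$. Agent $i$ is a *candidate* if it belongs to the core after $w_i$ alone is multiplied by $K$. We denote the set of candidates by $G(w)$. Both sets can be computed by linear programming, by minimizing $x(C_i)$ over an optimal face.

**Lemma 3.5.** *The following properties hold.*

1. *One can compute an integral point of $\mathcal P(b/4)$ that chooses exactly $F(w)$.*
2. *An agent of $F(w)$ stays in the core when its weight increases.*
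3. *If $(K-1)w_i\ge2\gamma_j(w)$ for some $j\in C_i$, then $i\in G(w)$.*

**Proof.** Let $x$ be optimal for $L^0(w)$. Every core agent has a variable with $x_j\ge1/(2q)$. Select one such variable for each. The resulting load is at most $2q\,Ax\le b/4$, which proves the first property.

For the second, increase $w_i$ to obtain $w'$, and let $x'$ be any optimal solution for $w'$. Adding $w(x)\ge w(x')$ and $w'(x')\ge w'(x)$ gives $x'(C_i)\ge x(C_i)\ge1/2$.

For the third, multiply $w_i$ by $K$. Some solution with $x_j=1$ now has weight
$$L^0(w)-\gamma_j(w)+(K-1)w_i\ \ge\ L^0(w)+(K-1)w_i/2 .$$
Every solution with $x(C_i)<1/2$ has strictly smaller weight, so none of them is optimal. ∎

A *grid* is a set $\{\tau K^p:p\in\mathbb Z\}$ with $\tau>0$. Given a grid, $\bar v$ denotes $v$ with each entry rounded down to it. The next lemma is the source of monotonicity.

**Lemma 3.6.** *Let $W(v)\subseteq G(\bar v)$. Suppose that every $i\in W(v)$ stays in $W$ when $v_i$ increases without changing $\bar v_i$. Then the rule that chooses $F(\bar v)\cup W(v)$ is monotone.*

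**Proof.** A core agent remains chosen by Lemma 3.5(2). Let $i\in W(v)$ increase its value. If $\bar v_i$ does not change, $i$ stays in $W$. Otherwise $\bar v_i$ grows by a factor of at least $K$. Since $i$ was a candidate, it is in the core at weight $K\bar v_i$, and hence at every larger weight. ∎

We also need a bound on insertion costs that holds for every narrow program.

**Lemma 3.7.** *For every $z\in\mathcal P(b)$ and positive $w$, we have $\sum_j z_j\gamma_j(w)\le 8q\Delta\,L^0(w)$.*

**Proof.** Let $x$ be optimal for $L^0(w)$, and let $o(r)$ be the owner of variable $r$. Define
$$\sigma_{jr}=\max\{A_{ej}/b^0_e: A_{er}>0\}\in[0,1],$$
where the maximum of the empty set is $0$. To insert $j$, set it to $1$ and set the other variables of its owner to $0$. Multiply every remaining $x_r$ by $1-\sigma_{jr}$.

Row $e$ now has load at most $(1-A_{ej}/b^0_e)\,b^0_e+A_{ej}=b^0_e$, so the new point is feasible. The contribution of the owner of $j$ does not decrease. Hence $\gamma_j(w)\le\sum_r\sigma_{jr}w_{o(r)}x_r$. The lemma follows because, for every $r$,

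$$\sum_j z_j\sigma_{jr}\le\sum_{e:A_{er}>0}\ \sum_j \frac{z_jA_{ej}}{b_e^0}\le 8q\Delta .\qquad ∎$$

### 3.2 The algorithms

Let $\mathcal R$ be the rounding algorithm. In a *union* of integral solutions, an agent chosen more than once keeps just one of its variables. A union of at most four integral points of $\mathcal P(b/4)$ is feasible. We start with the simpler algorithm.

> **Algorithm 1: One-Grid**
>
> 1. Let $K=1+4\kappa/\beta$, and round $v$ down to the grid of powers of $K$.
> 2. Let $w_i=\bar v_i$ for $i\in G(\bar v)$, and $w_i=0$ otherwise.
> 3. Return the union of $\mathcal R(w)$ and the solution that chooses $F(\bar v)$.

**Proof of Theorem 3.3(b).** We first bound the value. Take $z$ from Definition 3.2, applied to $\bar v$. By Lemma 3.5(3), a non-candidate $i$ has $\bar v_i<2\gamma_j(\bar v)/(K-1)$ for all $j\in C_i$. Non-candidates therefore contribute at most
$$\frac{2\kappa}{K-1}L^0(\bar v)=\frac{\beta}{2}L^0(\bar v)$$
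to $\bar v(z)$, and so $w(z)\ge\beta L^0(\bar v)/2$. Since $z\in\mathcal P(b/4)$, the solution $\mathcal R(w)$ has value at least $\beta L^0(\bar v)/(2\rho)$. Finally, $L^0(\bar v)\ge L/(8qK)$.

For monotonicity, note that $\mathcal R(w)$ chooses only candidates and depends on $v$ only through $\bar v$. Lemma 3.6 applies. ∎

One-Grid loses a factor $K$ by rounding. The next algorithm reduces this loss to $O(\log K)$ by using the position of each value between two grid points. It needs two interleaved grids, since values close to the next grid point are not covered by the analysis.

> **Algorithm 2: Two-Grid**
>
> 1. Let $H=2^J$ and $K=H^2$. Compute $L=L(v,b)$.
> 2. For each $\tau\in\{1,H\}$:
>    - Round $v$ down to the grid $\{\tau K^p\}$, and compute the solution that chooses $F(\bar v)$.
>    - For $h=0,\dots,J-1$, let $w^h_i=2^h\bar v_i$ if $i\in G(\bar v)$ and $v_i\ge2^h\bar v_i$, and let $w^h_i=0$ otherwise. Let $x^h=\mathcal R(w^h)$.
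>    - Keep the first $x^h$ that passes the test $v(x^h)\ge L/(32\rho J)$, if there is one.
> 3. Return the union of the two core solutions and the kept solutions.

**Proof of Theorem 3.3(a).** The output is feasible. To bound its value, it suffices to show that some $x^h$ passes the test.

Let $z\in\mathcal P(b)$ satisfy $v(z)=L$. Call agent $i$ *low* in a grid if $v_i<H\bar v_i$. Every agent is low in one of the two grids. Fix a grid whose low agents contribute at least $L/2$ to $v(z)$.

By Lemma 3.5(3), a low non-candidate has $v_i<2H\gamma_j(\bar v)/(K-1)$ for all $j\in C_i$. By Lemma 3.7 and $L^0(\bar v)\le L$, such agents contribute at most

$$\frac{16q\Delta H}{H^2-1}\,L\le\frac{H^2}{8(H^2-1)}\,L\le\frac L4 .$$

Low candidates therefore contribute at least $L/4$. Each of them satisfies $2^h\bar v_i\le v_i<2^{h+1}\bar v_i$ for some $h\in\{0,\dots,J-1\}$. Hence some $h$ has $w^h(z)\ge L/(8J)$. For this $h$,

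$$v(x^h)\ge w^h(x^h)\ge \frac{L(w^h,b/4)}{\rho}\ge\frac{L}{32\rho J}.$$

We turn to monotonicity. A union of monotone rules is monotone, so it is enough to check the hypothesis of Lemma 3.6 for each grid. Suppose that the kept solution $x^h$ chooses $i$, and that $v_i$ increases by $\epsilon$ without changing $\bar v_i$.

Since $v_i\ge2^h\bar v_i$ already held, the vectors $w^0,\dots,w^h$ do not change, and neither do $x^0,\dots,x^h$. The value $L$ increases by an amount in $[0,\epsilon]$, while $v(x^h)$ increases by $\epsilon$. Thus $x^h$ still passes the test. An earlier solution that does not choose $i$ has the same value as before, so it still fails. The first solution to pass therefore chooses $i$. ∎

### 3.3 A sharper selection rule

We now drop narrowness and return to the setting of Theorem 2.3. We retain the selection scheme of [2], but change its weights. Let $\mathrm{OPT}_i$ and $L_i$ be the integral and fractional optima of the sub-instance of $a_i$.

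**Theorem 3.8.** *Let $a_1,\dots,a_k$ be disjoint and consistent. Suppose that the sub-problem of $a_i$ has a monotone algorithm $\mathcal M_i$ of value at least $\max\{\mathrm{OPT}_i/c_i,\ L_i/\rho_i\}$, where $1\le c_i\le\rho_i$. Let $\alpha\ge\max_i c_i$ be a rational number such that*

$$\sum_{i=1}^k\frac{\rho_i}{\alpha-c_i+\rho_i}\le1. \tag{1}$$

*Then $\Pi$ has a monotone $\alpha$-approximation algorithm. If $c_i=\rho_i$ for all $i$ and $\alpha=\sum_i\rho_i$, its value is at least $L/\alpha$.*

**Proof.** Let $\theta_i$ be the $i$-th summand of (1). Select the smallest index $j$ that maximizes $L_j/\theta_j$, and run $\mathcal M_j$. Let $\mathrm{ALG}$ be the value obtained. Then

$$\mathrm{OPT}\le \mathrm{OPT}_j+\sum_{i\ne j}L_i\le \mathrm{OPT}_j+\frac{1-\theta_j}{\theta_j}L_j\le\Big(c_j+\frac{\rho_j}{\theta_j}-\rho_j\Big)\mathrm{ALG}=\alpha\,\mathrm{ALG}.$$

In the special case, $L\le\sum_iL_i\le L_j/\theta_j\le\alpha\,\mathrm{ALG}$.

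If a chosen agent increases its value, then $L_j$ does not decrease and the other $L_i$ do not change. The index $j$ is selected again, and the agent is chosen because $\mathcal M_j$ is monotone. ∎

Under the hypotheses of Theorem 2.3 we may take $\rho_i=c_id_i$. Then (1) holds at $\alpha=\sum_i c_id_i$. It holds strictly if some $d_i>1$, and in that case a smaller $\alpha$ is admissible. For $c_1=c_2=d_2=1$ and $d_1=d$, condition (1) reads $\alpha\ge1+\sqrt d$.

## 4 Bandwidth Allocation Problems

In this section, we apply Theorem 3.3(b) to bandwidth allocation. Part (a) would not suffice, since a path may have as many as $m$ edges. Our tasks are to supply a rounding algorithm, to prove insertability, and to handle large demands.

### 4.1 Bandwidth allocation in tree networks

Root the tree arbitrarily. We assume that every path has at least one edge. The *apex* of a request is the vertex of its path closest to the root. It splits the path into one or two vertical *legs*, and the *top edge* of a leg is its edge at the apex. We will use the following fact twice.

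> $(*)$ If $P_s$ and $P_t$ share an edge, and the apex of $s$ is not above the apex of $t$, then $P_t$ contains a top edge of $s$.

Indeed, $P_t$ climbs from the shared edge at least as far as the apex of $s$.

**A rounding algorithm.** We use the local ratio algorithm [6, 14]. We include its analysis because we need a guarantee relative to the relaxation.

**Lemma 4.1.** *Let all capacities equal $c$, and let $h>0$. Suppose that whenever a request cannot be added to a feasible set, some edge of its path has load at least $h$. Then, for any weights $w\ge 0$, one can find a feasible set whose weight is within a factor $1+2c/h$ of the fractional optimum.*

**Proof.** Order the requests by non-increasing depth of the apex. Write $s\to t$ if $s$ precedes $t$ and their paths share an edge. In this order, define

$$p_t=\max\Big\{0,\ w_t-\frac{d_t}{h}\sum_{s\to t}p_s\Big\}.$$

Then scan the requests in reverse order, and add $t$ to a set $S$ if $p_t>0$ and $t$ fits. A request $s\notin S$ with $p_s>0$ satisfies $\sum_{t\in S:\,s\to t}d_t\ge h$. Consequently,

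$$w(S)=\sum_{t\in S}p_t+\sum_s p_s\sum_{t\in S:\,s\to t}\frac{d_t}{h}\ \ge\ \sum_s p_s .$$

By $(*)$, a fractional solution $x$ satisfies $\sum_{t:\,s\to t}d_tx_t\le2c$ for every $s$. Since $w_t\le p_t+(d_t/h)\sum_{s\to t}p_s$, we get $w(x)\le(1+2c/h)\sum_s p_s$. ∎

**Small demands.** Suppose that all demands are at most $1/64$. The program is narrow with $q=1$. Lemma 4.1, with $c=1/4$ and $h=15/64$, gives a $47/15$-rounding algorithm.

To insert a request into an optimal solution, we will shrink some of its neighbors. The difficulty is that a long request has many neighbors, and it must not be charged by all of them. We therefore let each request be charged through only four edges, chosen by a variant of the heavy path decomposition [18].

**Theorem 4.2.** *Bandwidth allocation in trees with demands at most $1/64$ is $(1/4,32)$-insertable.*

**Proof.** Fix positive weights $w$ and an optimal solution $x$ of $L^0=L^0(w)$. The *mass* of request $r$ is $\mu_r=8d_rx_r$. Every edge carries mass at most $1$, and it is *saturated* if it carries exactly $1$.

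An edge is *heavy* if it has a parent edge and the requests containing both have mass greater than $1/2$. No path contains two sibling edges and their parent edge, so at most one child edge of each vertex is heavy. Linking every heavy edge to its parent edge thus partitions the edges into vertical paths, which we call *spines*. The highest edge of a spine is not heavy.

The *head* of a leg is its intersection with the spine of its top edge. A request through an edge $f$ is *local at $f$* if $f$ lies in one of its heads. A request through $f$ that is not local contains both the highest edge of the spine of $f$ and the parent of that edge. Hence

$$\text{the requests through $f$ that are not local at $f$ have mass at most } 1/2. \tag{2}$$

The *guards* of a request are the highest and lowest edges of its heads. There are at most four. Request $t$ *reaches* $r$ if $P_t$ contains a guard of $r$. We say that $t$ is *buried at* $e\in P_t$ if the requests through $e$ that $t$ does not reach have mass greater than $7/8$. A request that is buried at no edge is *unburied*.

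**Claim I.** $\sum_{t\text{ unburied}}x_t\gamma_t(w)\le32L^0$.

Let $t$ be unburied, and let $\sigma=64d_t\le1$. Multiply $x_r$ by $1-\sigma$ for every $r$ that $t$ reaches, and then set $x_t=1$. Only edges of $P_t$ can gain mass. On such an edge, let $\nu\le7/8$ be the mass that $t$ does not reach. The new mass is at most
$$\nu+(1-\sigma)(1-\nu)+\sigma/8\le1 .$$
Therefore $\gamma_t(w)\le64d_t\sum_{r:\,t\text{ reaches }r}w_rx_r$. The requests that reach a fixed $r$ pass through one of four edges, so their mass is at most $4$. Thus

$$\sum_{t\text{ unburied}}x_t\gamma_t(w)\le 8\sum_r w_rx_r\sum_{t\text{ reaches }r}\mu_t\le32L^0 .$$

**Claim II.** *Suppose that $t$ has apex $u$ and is buried at an edge $e$ of its leg $Q$. Then:*

*(i) the top edge of $Q$ is heavy, and it carries mass greater than $7/8$ of requests with apex above $u$;*

*(ii) requests of total mass greater than $3/8$ have both an apex above $u$ and a head that contains the head of $Q$.*

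Let $B$ be the set of requests through $e$ that $t$ does not reach. Top edges are guards, so by $(*)$ every request in $B$ has its apex above $u$. Each of them therefore contains all the edges from $e$ up to $u$, as well as the edge above $u$. Since $B$ has mass greater than $7/8$, all the edges from $e$ up to $u$ are heavy. This proves (i), and shows that $e$ lies in the head of $Q$.

By (2), the requests of $B$ that are local at $e$ have mass greater than $3/8$. Consider one of them, and its head containing $e$. This head lies on the same spine as the head of $Q$, and it extends above $u$. Its lowest edge is a guard, so it is not in $P_t$. That edge is not above $e$, so it lies below the entire head of $Q$. This proves (ii).

**Claim III.** *Every saturated edge $f$ carries mass at least $1/4$ of unburied requests.*

By (2), the requests that are local at $f$ have mass at least $1/2$. Say that such a request has *type 1* if it is buried at an edge of its leg through $f$. Say that it has *type 2* if it is buried at an edge of its other leg.

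Consider a request of type 2. By Claim II(i), the top edge $g$ of its other leg is heavy. The top edge of its leg through $f$ is a sibling of $g$, so it is not heavy. It is therefore the highest edge of the spine of $f$. It follows that all requests of type 2 have the same apex, and that all use the unique heavy edge $g$ below that apex. By Claim II(i), $g$ carries mass greater than $7/8$ of requests with a higher apex. Hence type 2 has mass less than $1/8$.

If no request has type 1, the unburied mass at $f$ is at least $1/2-1/8$. Otherwise, take a request of type 1 with the highest apex. Its head contains $f$. Claim II(ii) then gives requests of mass greater than $3/8$ that are local at $f$ and have a higher apex. None of them has type 1, so the unburied mass is at least $3/8-1/8=1/4$. This proves Claim III.

It remains to construct $z$. Let $U$ consist of the unburied requests and those with $x_r=1$. Let $z$ agree with $x$ on $U$ and be zero elsewhere. Requests with $x_r=1$ have zero insertion cost, so Claim I gives $\sum_r z_r\gamma_r(w)\le32L^0$.

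By duality and complementary slackness, there are $y,\pi\ge0$ with $L^0=\sum_e y_e+\sum_r\pi_r$ and the following properties:

- $w_r=8d_r\sum_{e\in P_r}y_e+\pi_r$ whenever $x_r>0$;
- $y_e>0$ only if $e$ is saturated;
- $\pi_r>0$ only if $x_r=1$.

Claim III now gives

$$w(z)=\sum_e y_e\sum_{r\in U:\,e\in P_r}\mu_r+\sum_r\pi_r\ \ge\ \frac14\sum_e y_e+\sum_r\pi_r\ \ge\ \frac{L^0}{4}.\qquad ∎$$

Theorem 3.3(b), with $K=513$, thus gives a monotone algorithm for small demands. Its value is within a factor $64\cdot513\cdot47/15<103{,}000$ of the fractional optimum.

**Large demands.** Suppose that all demands exceed $1/64$. As in [2], we use the fact that a maximum-value set of edge-disjoint paths in a tree can be found in polynomial time [19]. Such a set is feasible. The algorithm is monotone, since a chosen request whose value increases belongs to every optimal set.

If $x$ is fractionally feasible, then $x/64$ is fractionally feasible for unit demands. Lemma 4.1, with $c=h=1$, bounds the integrality gap for unit demands by $3$. Hence this algorithm is within a factor $192$ of the fractional optimum.

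**Combining the two cases.** Small and large demands are disjoint and consistent attributes. The last statement of Theorem 3.8 yields the following.

**Theorem 4.4.** *Bandwidth allocation in tree networks with uniform capacities has a deterministic monotone algorithm of value at least $L/2^{17}$. Consequently, it has a deterministic truthful $O(1)$-approximation mechanism.*

### 4.2 Additional applications

Each of the following problems also has a deterministic truthful $O(1)$-approximation. The two reductions for cycles are those of [2].

**Uni-directional cycles with uniform capacities.** Fix an edge $e$. The requests that avoid $e$ form an instance on a line. Among the requests that use $e$, only the constraint of $e$ matters, so they form an instance on a single edge. Apply Theorem 4.4 to both parts, and combine them by Theorem 3.8.

**Undirected cycles with uniform capacities and routing.** Here a request may be routed either way around the cycle. Delete a fixed edge $e$, and apply Theorem 4.4 to the remaining line. In an optimal solution, the requests that avoid $e$ are feasible on the line. Those that use $e$ have total demand at most $1$, so they form a feasible set on the line once rerouted. Thus deleting $e$ loses a factor of at most $2$.

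**Lines with non-uniform capacities.** Assume that no demand exceeds the smallest capacity, and scale that capacity to $1$. We use the standard grouping by bottleneck (see, e.g., [7]). Class $j\ge0$ contains the requests whose smallest path capacity lies in $[2^j,2^{j+1})$.

A class-$j$ request through an edge $e$ contains the nearest edge of capacity below $2^{j+1}$ on one of the two sides of $e$, possibly $e$ itself. Hence any fractional solution places class-$j$ load at most $2^{j+2}$ on each edge.

For every $j\ge1$, apply Theorem 4.4 to class $j$ with uniform capacity $2^{j-1}$. This reduces the fractional optimum of the class by a factor of at most $8$. The union of these solutions is monotone. It is also feasible, because only classes with $2^j\le b_e$ use edge $e$, and their allotted capacities sum to less than $b_e$. Handle class $0$ with uniform capacity $1$, losing a factor of at most $4$. Theorem 3.8 combines the two algorithms.

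## 5 Knapsack Problems

We close with an application of Theorem 3.3(a) that needs no structure beyond sparsity and narrowness. In *multi-dimensional knapsack with choices*, the rows of $A$ are resources. Each agent has at most $q$ alternative packings, and each packing uses at most $\Delta$ resources.

**Theorem 5.1.** *Let $B$ be an integer with $2\le B\le2+\log_2\Delta$. Suppose that $A_{ej}\le b_e/\max\{8q,4B\}$ for all $e,j$. Then the problem has a deterministic truthful mechanism of ratio $O(\Delta^{1/(B-1)}\log(2q\Delta))$.*

**Proof.** It suffices to give a rounding algorithm with $\rho=O(\Delta^{1/(B-1)})$. We use randomized rounding with alterations [5], derandomized by a pessimistic estimator [17].

Let $x$ be optimal for $L(w,b/4)$. Set $s_{ej}=4BA_{ej}/b_e\in[0,1]$, so that $\sum_j s_{ej}x_j\le B$ for every row $e$. Let $t=\lceil 9(2\Delta)^{1/(B-1)}\rceil$.

Independently, each agent picks at most one of its variables, picking $j$ with probability $x_j/t$. Let $\xi$ be the indicator vector of the picked variables. Keep a picked variable if, in each of its rows, the other picked variables have total $s$-size at most $B-1$. The kept variables form a point of $\mathcal P(b/4)$.

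Let $o(j)$ be the owner of $j$. Since $t^s\le1+(t-1)s$ for $s\in[0,1]$, the weight of the kept variables is at least

$$\Phi=\sum_j w_{o(j)}\,\xi_j\Big(1-t^{1-B}\sum_{e:A_{ej}>0}\ \prod_{i\ne o(j)}\big(1+(t-1)\textstyle\sum_{r\in C_i}s_{er}\xi_r\big)\Big).$$

Each product is independent of $\xi_j$ and has expectation at most $\exp(B)$. Moreover, $t^{B-1}\ge2\Delta\cdot9^{B-1}\ge2\Delta\exp(B)$. Thus $\mathbb E[\Phi]\ge w(x)/(2t)$.

Conditional expectations of $\Phi$ can be computed exactly. Fixing the picks one agent at a time therefore gives a deterministic $2t$-rounding algorithm. Theorems 3.3(a) and 2.2 complete the proof. ∎
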